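# Learning with Low Inherent Bellman Error: A Proof from One Supermartingale

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the exploration problem with linear action-value functions under low inherent Bellman error. Zanette, Lazaric, Kochenderfer and Brunskill (2020) showed that their algorithm ELEANOR has regret $\widetilde O(\sum_{t=1}^H d_t\sqrt K+\sum_{t=1}^H\sqrt{d_t}\,\mathcal I K)$ with high probability. Here $H$ is the horizon, $K$ counts the episodes, $d_t$ is the dimension at timestep $t$ and $\mathcal I$ is the inherent Bellman error. We give a short, self-contained proof of this theorem for the same algorithm. Its only probabilistic step is one application of Ville's inequality. It needs no cover of the value functions, no Azuma–Hoeffding inequality, no separate elliptical potential lemma and no projection bound. The proof also gives slightly more: it controls the sum of the *squared* suboptimality gaps, with explicit constants, and it does not use the assumed bound on the values of policies.

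## 1. Introduction

Provably efficient exploration with function approximation requires some structure. With linear features, a common requirement is that the dynamics have low rank (Jin et al., 2020). A weaker one, which comes from approximate value iteration (Munos & Szepesvári, 2008), is that the Bellman backup of a linear action-value function be nearly linear. Zanette et al. (2020) proved that this suffices for near-optimal regret. This paper simplifies the proof of their regret upper bound.

**Existing analyses.** The original proof has nine lemmas, and it imports the self-normalized bound and the elliptical potential lemma of Abbasi-Yadkori et al. (2011). In each episode it covers the next-step value functions and takes a union bound. It then bounds each source of bias separately and follows the regret along the observed trajectories, which leaves a martingale to control. Extensions to several tasks (Hu et al., 2021) and to rare policy switches (Qiao et al., 2023) build on that analysis.

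Two other routes apply in different settings. Neu & Pike-Burke (2020) analyze optimism by duality, assuming low-rank dynamics. Jin et al. (2021) recover the $\sqrt K$ term through covering numbers and the Bellman eluder dimension, for a different algorithm with bounded rewards and exact completeness.

**Core ideas.** We keep the optimistic outline and the comparator $\theta^\star$ of Zanette et al. (2020), and change how the estimates are obtained.

1. *Handling of the exploration.* The regret of an episode is an expectation over trajectories, so we bound the *expected* confidence widths directly. They govern the downward drift of $(\det\Sigma)^{-1/2}$, where $\Sigma$ is the covariance matrix. This same factor normalizes the noise, so one supermartingale controls both.
2. *Handling of the variance.* We control the noise only *on average* over the next-step parameter. By convexity, every parameter then has a close neighbor whose noise is small.
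3. *Handling of the bias.* Once the neighbor's noise is subtracted, the regression targets are almost linear. Nonnegativity of the ridge objective then accounts for misspecification, regularization and the change of parameter in one inequality.

The individual devices have precedents. The Gaussian integral is the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). The drift computation applies the multiplicative Chernoff argument to the determinant recursion for linear bandits, where Dani et al. (2008) also bounded squared regrets. The shrunken copy of a convex set is due to Blum & Kalai (1999), and Lee et al. (2024) used it for confidence sequences in generalized linear models. Priors over value functions appear in Dann et al. (2021). The telescoping of Bellman residuals is standard (Jiang et al., 2017; Osband et al., 2019). Our contribution is to combine them so that most of the original argument is no longer needed.

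## 2. Notation

We consider an MDP with horizon $H$, transition kernels $p_t$ and random rewards $R_t(s,a)$ with means $r_t(s,a)$. The state and action spaces may be infinite, and the available actions may depend on the state and the timestep. As usual, maxima over actions are attained and all selections are measurable. We write $V^\pi_t,Q^\pi_t$ for the values of a policy $\pi$, and $V^\star_t$ for the value of an optimal policy $\pi^\star$. The Bellman operator is
$$(\mathcal T_tQ)(s,a)=r_t(s,a)+\mathbb E_{s'\sim p_t(s,a)}\max_{a'}Q(s',a').$$

Episode $k$ starts from a state $s_{1k}$, which may be chosen adversarially given the past. The learner picks a policy $\pi_k$ and observes $(s_{tk},a_{tk},r_{tk})$ for $t\in[H]$. Let $\mathcal F_k$ be the history up to and including the choice of $s_{1k}$ and $\pi_k$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Define
$$\Delta_k=(V^\star_1-V^{\pi_k}_1)(s_{1k}),\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\Delta_k .$$
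Finally, $\|x\|_\Sigma^2=x^\top\Sigma x$.

## 3. Linear Value Function Framework

Given features $\phi_t(s,a)\in\mathbb R^{d_t}$ and a constant $D>0$, let
$$Q_t(\theta)(s,a)=\phi_t(s,a)^\top\theta,\qquad V_t(\theta)(s)=\max_a\phi_t(s,a)^\top\theta,\qquad \mathcal B_t=\{\theta:\|Q_t(\theta)\|_\infty\le D\}.$$
Under Assumption 1 below, $\mathcal B_t$ is convex and compact with nonempty interior, and its elements have norm at most $\mathcal R_t$. We use nothing else about it. After the last step we set $d_{H+1}=\mathcal R_{H+1}=0$, $\mathcal B_{H+1}=\{0\}$ and $Q_{H+1}=V_{H+1}=0$.

**Definition 1 (Inherent Bellman Error).**
$$\mathcal I=\max_{t\in[H]}\ \sup_{w\in\mathcal B_{t+1}}\ \inf_{\theta\in\mathcal B_t}\ \|Q_t(\theta)-\mathcal T_tQ_{t+1}(w)\|_\infty .$$

By compactness, for each $w\in\mathcal B_{t+1}$ we can fix $\mathring\theta_t(w)\in\mathcal B_t$ with
$$\|Q_t(\mathring\theta_t(w))-\mathcal T_tQ_{t+1}(w)\|_\infty\le\mathcal I. \tag{1}$$
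The comparator is the deterministic sequence $\theta^\star_{H+1}=0$, $\theta^\star_t=\mathring\theta_t(\theta^\star_{t+1})$.

## 4. Algorithm

We recall ELEANOR with regularization $\lambda=1$, as in the original theorem. Write $\phi_{ti}=\phi_t(s_{ti},a_{ti})$. The covariance matrix and the ridge estimate for a next-step parameter $w$ are
$$\Sigma_{tk}=I+\sum_{i<k}\phi_{ti}\phi_{ti}^\top,\qquad \widehat\theta_{tk}(w)=\Sigma_{tk}^{-1}\sum_{i<k}\phi_{ti}\big(r_{ti}+V_{t+1}(w)(s_{t+1,i})\big).$$

**Definition 2 (Planning Program).** In episode $k$, maximize $V_1(\theta_1)(s_{1k})$ over $\theta_1\in\mathcal B_1,\dots,\theta_H\in\mathcal B_H$, with $\theta_{H+1}=0$, subject to
$$\|\theta_t-\widehat\theta_{tk}(\theta_{t+1})\|_{\Sigma_{tk}}\le\sqrt{\alpha_{tk}}\qquad\text{for all }t\in[H].$$

ELEANOR computes a maximizer $(\overline\theta_{tk})_t$ and plays the policy $\pi_k$ that is greedy for $Q_t(\overline\theta_{tk})$. If the program is infeasible, it may play any policy.

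With $L$ a bound on the feature norms and $\delta'\in(0,1)$ a confidence parameter, the radius is given by
$$
\begin{aligned}
\gamma_{tk}&=d_t\ln(1+L^2k/d_t)+2\ln(1/\delta'),\\
\sqrt{\alpha_{tk}}&=\underbrace{\sqrt{\gamma_{tk}+2d_{t+1}\ln(1+4\mathcal R_{t+1}L\sqrt k)}+1}_{\text{noise}}+\underbrace{\sqrt k\,\mathcal I}_{\text{misspecification}}+\underbrace{\mathcal R_t}_{\text{regularization}}.
\end{aligned}\tag{2}
$$
This is the radius that Zanette et al. (2020) derive. Their final printed formula has $\ln(1/\delta')$ and $\mathcal R_t$ under the square root, where the display preceding it gives $2\ln(1/\delta')$ and $\mathcal R_{t+1}$. Appendix B treats the printed variant as well.

## 5. Main Result: Regret Upper Bound

**Assumption 1 (Main Assumption).** For all $t\in[H]$ and all $(s,a)$:

- $\|\phi_t(s,a)\|_2\le L\le1$.
- $\mathcal B_t$ is compact, and $\|\theta\|_2\le\mathcal R_t\le\sqrt{d_t}$ for all $\theta\in\mathcal B_t$.
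- For each $v\in\mathcal B_{t+1}$, the variable $X=R_t(s,a)+V_{t+1}(v)(s')$ with $s'\sim p_t(s,a)$ satisfies $\mathbb E\,e^{c(X-\mathbb EX)}\le e^{c^2/2}$ for all $c\in\mathbb R$.

This is the original assumption without the condition $|Q^\pi_t|\le1$.

**Theorem 1 (Main Result).** *Let Assumption 1 hold, and let $\delta\in(0,1)$ and $\delta'\le\delta/(2H)$. With probability at least $1-\delta$, ELEANOR satisfies, for all $K\ge1$ simultaneously,*
$$\Big(\sum_{k=1}^K\Delta_k^2\Big)^{1/2}\le 2H\mathcal I\sqrt K+\sum_{t=1}^H\sqrt{8\,\alpha_{tK}\gamma_{tK}}, \tag{3}$$
*and consequently*
$$\mathrm{Regret}(K)=\widetilde O\Big(\sum_{t=1}^Hd_t\sqrt K+\sum_{t=1}^H\sqrt{d_t}\,\mathcal IK\Big).$$

Here $\widetilde O$ hides only absolute constants and logarithms of the $d_t$, $K$ and $1/\delta'$. The choice $\delta'=\delta/(2T)$, where $T$ is the total number of timesteps, gives the theorem of Zanette et al. (2020). The choice $\delta'=\delta/(2H)$ requires no knowledge of $T$.

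**Number of suboptimal episodes.** When $\mathcal I=0$, (3) shows that at most $\widetilde O((\sum_td_t)^2/\varepsilon^2)$ of the first $K$ episodes have $\Delta_k\ge\varepsilon$. This count is polylogarithmic in $K$, which the regret bound alone does not imply.

## 6. Proof Overview

Let $\sigma_{tk}^2=\mathbb E_k\|\phi_{tk}\|^2_{\Sigma_{tk}^{-1}}$ be the expected squared confidence width. On the event that one supermartingale stays below $1/\delta'$, we show in turn that
$$\sum_{k\le K}\sigma_{tk}^2\le2\gamma_{tK},\qquad \sup_{w\in\mathcal B_{t+1}}\|\widehat\theta_{tk}(w)-\mathring\theta_t(w)\|_{\Sigma_{tk}}\le\sqrt{\alpha_{tk}},\qquad \Delta_k\le2H\mathcal I+2\sum_t\sqrt{\alpha_{tk}}\,\sigma_{tk}.$$
The first and third inequalities give (3). Appendix A contains the complete proof, and the table shows what replaces each part of the original.

| Zanette et al. (2020) | This proof |
|---|---|
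| Azuma–Hoeffding and the elliptical potential lemma | The term $A_{tk}$ in Lemma 1 |
| Self-normalized bound, a cover for each episode, union bounds | The term $B_{tk}$ in Lemma 1 and one volume ratio |
| Error expansion, projection bound by SVD, eigenvalue bound | The ridge inequality (6) |
| Inductions for accuracy, feasibility and regret | Lemma 2 and the telescoping sum (8) |

## 7. Conclusion

The regret bound under low inherent Bellman error follows from one maximal inequality and two short deterministic arguments. Only an average of the noise over next-step value functions has to be controlled in probability, and the determinant that normalizes this noise also bounds the expected cost of exploration. We have not addressed the computational cost of the planning program.

## Appendix A. Analysis of ELEANOR

We quote one result, the inequality of Ville (1939): a nonnegative supermartingale $(M_k)_{k\ge1}$ satisfies $\mathbb P(\sup_kM_k\ge c)\le\mathbb E[M_1]/c$ for every $c>0$.

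### A.1 The Good Event and its Probability

For $v\in\mathcal B_{t+1}$ define the noise and its weighted sum,
$$\eta_{ti}(v)=r_{ti}+V_{t+1}(v)(s_{t+1,i})-(\mathcal T_tQ_{t+1}(v))(s_{ti},a_{ti}),\qquad S_{tk}(v)=\sum_{i<k}\phi_{ti}\,\eta_{ti}(v).$$
Since $V_{t+1}(v)(s)$ is $L$-Lipschitz in $v$, the noise $\eta_{ti}$ is $2L$-Lipschitz. Let $\mu_{t+1}$ be the uniform distribution on $\mathcal B_{t+1}$, which is a point mass when $t=H$.

**Lemma 1 (Good Event).** *With probability at least $1-2H\delta'$, for all $t\in[H]$ and $k\ge1$,*
$$\sum_{i\le k}\sigma_{ti}^2\le2\gamma_{tk}\qquad\text{and}\qquad\int\exp\Big(\tfrac12\|S_{tk}(v)\|^2_{\Sigma_{tk}^{-1}}\Big)\,\mu_{t+1}(dv)\le e^{\gamma_{tk}/2}. \tag{4}$$

*Proof.* Let $M_k=\sum_{t=1}^H(A_{tk}+B_{tk})$, where
$$A_{tk}=\frac{\exp\big(\frac14\sum_{i<k}\sigma_{ti}^2\big)}{\sqrt{\det\Sigma_{tk}}},\qquad B_{tk}=\frac{\int\exp\big(\frac12\|S_{tk}(v)\|^2_{\Sigma_{tk}^{-1}}\big)\,\mu_{t+1}(dv)}{\sqrt{\det\Sigma_{tk}}}.$$
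Each term is $\mathcal F_k$-measurable and equals $1$ at $k=1$. We check that each is a supermartingale.

Put $x=\|\phi_{tk}\|^2_{\Sigma_{tk}^{-1}}\in[0,1]$, so that $\det\Sigma_{t,k+1}=(1+x)\det\Sigma_{tk}$. By convexity, $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$. Hence
$$\mathbb E_kA_{t,k+1}\le A_{tk}\,e^{\sigma_{tk}^2/4}\,(1-\sigma_{tk}^2/4)\le A_{tk}.$$

Let $\nu$ be the standard Gaussian measure on $\mathbb R^{d_t}$. Completing the square in $u$ gives
$$B_{tk}=\iint\prod_{i<k}\exp\Big(\eta_{ti}(v)\,\phi_{ti}^\top u-\tfrac12(\phi_{ti}^\top u)^2\Big)\,\nu(du)\,\mu_{t+1}(dv).$$
For fixed $(u,v)$, Assumption 1 says that factor $i$ has mean at most $1$ given the history up to $(s_{ti},a_{ti})$, and hence given $\mathcal F_i$. Tonelli's theorem yields $\mathbb E_kB_{t,k+1}\le B_{tk}$.

By Ville's inequality, with probability at least $1-2H\delta'$ we have $M_k\le1/\delta'$ for all $k$. The AM–GM inequality for the eigenvalues gives
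$$\det\Sigma_{tk}\le\det\Sigma_{t,k+1}\le(1+L^2k/d_t)^{d_t}.$$
So on this event the numerators of $A_{t,k+1}$ and $B_{tk}$ are at most $e^{\gamma_{tk}/2}$, which is (4). ∎

The rest of the proof is deterministic.

### A.2 One-Step Analysis

**Lemma 2 (Estimation Error).** *If (4) holds, then for all $t$, $k$ and $w\in\mathcal B_{t+1}$,*
$$\|\widehat\theta_{tk}(w)-\mathring\theta_t(w)\|_{\Sigma_{tk}}\le\sqrt{\alpha_{tk}}. \tag{5}$$

*Proof.* Take any $v\in\mathcal B_{t+1}$ and subtract its noise from the regression targets:
$$z_i=r_{ti}+V_{t+1}(w)(s_{t+1,i})-\eta_{ti}(v)=(\mathcal T_tQ_{t+1}(w))(s_{ti},a_{ti})+\eta_{ti}(w)-\eta_{ti}(v).$$
By (1), $|z_i-\phi_{ti}^\top\mathring\theta_t(w)|\le b$, where $b=\mathcal I+2L\|w-v\|_2$.

The ridge objective $\ell(\theta)=\sum_{i<k}(z_i-\phi_{ti}^\top\theta)^2+\|\theta\|_2^2$ is a nonnegative quadratic with Hessian $2\Sigma_{tk}$ and minimizer $\widetilde\theta=\widehat\theta_{tk}(w)-\Sigma_{tk}^{-1}S_{tk}(v)$. Therefore
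$$\|\mathring\theta_t(w)-\widetilde\theta\|^2_{\Sigma_{tk}}=\ell(\mathring\theta_t(w))-\ell(\widetilde\theta)\le kb^2+\mathcal R_t^2, \tag{6}$$
and the triangle inequality gives
$$\|\widehat\theta_{tk}(w)-\mathring\theta_t(w)\|_{\Sigma_{tk}}\le\|S_{tk}(v)\|_{\Sigma_{tk}^{-1}}+2L\sqrt k\,\|w-v\|_2+\sqrt k\,\mathcal I+\mathcal R_t. \tag{7}$$

It remains to choose $v$. Let $\epsilon=1/(1+4\mathcal R_{t+1}L\sqrt k)$. The compact set $(1-\epsilon)w+\epsilon\mathcal B_{t+1}$ lies in $\mathcal B_{t+1}$ by convexity, and its $\mu_{t+1}$-measure is $\epsilon^{d_{t+1}}$. Let $v$ minimize $\|S_{tk}(\cdot)\|_{\Sigma_{tk}^{-1}}$ over this set. Restricting the integral in (4) to the set gives
$$\|S_{tk}(v)\|^2_{\Sigma_{tk}^{-1}}\le\gamma_{tk}+2d_{t+1}\ln(1/\epsilon).$$
Also $\|w-v\|_2\le2\epsilon\mathcal R_{t+1}$, so the second term on the right of (7) is at most $1$. Comparing with (2) proves (5). ∎

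### A.3 Optimism and Regret Bound

*Proof of Theorem 1.* For parameters $\theta=(\theta_1,\dots,\theta_H)$ with $\theta_{H+1}=0$, let $e^\theta_t=Q_t(\theta_t)-\mathcal T_tQ_{t+1}(\theta_{t+1})$ be the Bellman residual. Let $\mathbb E^\pi_s$ denote expectation over a trajectory of $\pi$ from $s_1=s$. Since $Q_t(\theta_t)(s_t,a_t)\le V_t(\theta_t)(s_t)$,
$$
\begin{aligned}
\mathbb E^\pi_s\sum_{t=1}^He^\theta_t(s_t,a_t)&\le\mathbb E^\pi_s\sum_{t=1}^H\Big[V_t(\theta_t)(s_t)-r_t(s_t,a_t)-V_{t+1}(\theta_{t+1})(s_{t+1})\Big]\\
&=V_1(\theta_1)(s)-V_1^\pi(s),
\end{aligned}\tag{8}
$$
with equality if $\pi$ is greedy for $\theta$.

Fix an outcome for which (4) holds. Fix an episode $k$, and write $s=s_{1k}$ and $\overline\theta_t=\overline\theta_{tk}$.

**Optimism.** At $w=\theta^\star_{t+1}$, inequality (5) is exactly the constraint that Definition 2 places on $\theta^\star_t$. So $\theta^\star$ is feasible, and a maximizer exists by compactness. The residuals of $\theta^\star$ are at least $-\mathcal I$ by (1). Applying (8) to $(\theta^\star,\pi^\star)$ gives
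$$V_1^\star(s)\le V_1(\theta_1^\star)(s)+H\mathcal I\le V_1(\overline\theta_1)(s)+H\mathcal I .$$

**Regret of one episode.** Both $\overline\theta_t$ and $\mathring\theta_t(\overline\theta_{t+1})$ lie within $\sqrt{\alpha_{tk}}$ of $\widehat\theta_{tk}(\overline\theta_{t+1})$ in the $\Sigma_{tk}$-norm, the first by feasibility and the second by (5). By (1) and Cauchy–Schwarz, at every state-action pair,
$$e_t^{\overline\theta}\le\mathcal I+2\sqrt{\alpha_{tk}}\,\|\phi_t\|_{\Sigma_{tk}^{-1}}.$$
Given $\mathcal F_k$, episode $k$ is a trajectory of $\pi_k$ from $s$. Jensen's inequality therefore gives $\mathbb E^{\pi_k}_s\|\phi_t(s_t,a_t)\|_{\Sigma_{tk}^{-1}}\le\sigma_{tk}$. Combining optimism with the equality case of (8) for $(\overline\theta,\pi_k)$, we obtain
$$0\le\Delta_k\le2H\mathcal I+2\sum_{t=1}^H\sqrt{\alpha_{tk}}\,\sigma_{tk}.$$

**Summation.** Take Euclidean norms over $k\le K$. The triangle inequality, the bound $\alpha_{tk}\le\alpha_{tK}$ and the first part of (4) give (3).

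By Cauchy–Schwarz, $\mathrm{Regret}(K)$ is at most $\sqrt K$ times the right side of (3). From (2) and $\mathcal R_t\le\sqrt{d_t}$,
$$\sqrt{\alpha_{tK}\gamma_{tK}}=\widetilde O\big(d_t+\sqrt{d_td_{t+1}}+\sqrt{d_tK}\,\mathcal I\big).$$
Since $\sum_t\sqrt{d_td_{t+1}}\le\sum_td_t$ and $H\le\sum_t\sqrt{d_t}$, the regret bound follows. ∎

## Appendix B. Other Choices of the Radius

This appendix is not needed for Theorem 1. It shows that the algorithm may omit the $d_{t+1}$ term in (2).

**Proposition 1 (The Bandit Radius Suffices).** *Under Assumption 1, run ELEANOR with any radii $\alpha'_{tk}$ that are nondecreasing in $k$ and satisfy*
$$\sqrt{\alpha'_{tk}}\ge\sqrt{\gamma_{tk}}+\sqrt k\,\mathcal I+\mathcal R_t .$$
*With probability at least $1-3H\delta'$, inequality (3) holds for all $K$ with $\max\{\alpha_{tK},\alpha'_{tK}\}$ in place of $\alpha_{tK}$.*

*Proof.* Lemmas 1 and 2 do not depend on how the policies are chosen. Add to $M_k$ a second copy of each $B_{tk}$, with $\mu_{t+1}$ replaced by the point mass at $\theta^\star_{t+1}$. Now $M_1=3H$, and Ville's inequality gives both (4) and $\|S_{tk}(\theta^\star_{t+1})\|^2_{\Sigma_{tk}^{-1}}\le\gamma_{tk}$. Then (7) with $v=w=\theta^\star_{t+1}$ shows that $\theta^\star$ is feasible. The rest of Section A.3 applies with $\sqrt{\alpha_{tk}}+\sqrt{\alpha'_{tk}}$ in place of $2\sqrt{\alpha_{tk}}$. ∎

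The formula printed by Zanette et al. (2020) meets this hypothesis with $\sqrt{\delta'}$ in the role of $\delta'$. Using that formula with $\delta'=(\delta/(3H))^2$ therefore gives the regret rate of Theorem 1 with probability at least $1-\delta$.
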